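# The Price of an Unknown Density Ratio for Aggregation in Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-parameters in unsupervised domain adaptation can be chosen by training one model per configuration and aggregating the models. The error bound of Dinu et al. (2023) for this strategy assumes that the density ratio between target and source is known. We determine the cost of not knowing it. Let the ratio be bounded by $B$ and otherwise arbitrary, and let the regression function lie in a class $\mathcal F$. With $n$ labeled source examples and at least $n/B$ unlabeled target examples, the minimax regret of aggregation is the known-ratio rate plus the *squared* Rademacher complexity of $\mathcal F$ at sample size $n/B$, up to logarithmic factors in the second term. This holds for every class of class-probability functions, convex or not. The upper bound has leading constant one and no extra logarithm, and its algorithm neither estimates the ratio nor knows $B$. The second term can be reduced by unlabeled data alone. For kernel classes, knowing the ratio does not improve the minimax rate. For Hölder classes, it does once the smoothness falls below half the dimension.

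## 1 Introduction

In *unsupervised domain adaptation*, a learner has labeled examples from a source distribution and must predict on a target distribution from which it sees only inputs. Candidate models therefore cannot be compared on a target validation set. Dinu et al. (2023) proposed to combine all $l$ candidates by importance weighted least squares (IWA). With $n$ source and $m$ target examples, they bound the excess target risk by twice that of the best linear aggregation, plus a term of order $l^3(n^{-1}+m^{-1})$.

This bound is proved for the exact density ratio $\beta$. In practice $\beta$ is replaced by an estimate, which needs its own regularity assumptions and hyper-parameters. One could instead estimate the regression function and impute the target labels. The direct analysis of that approach pays the full error of estimating the regression function, which is the problem the candidates were trained to solve.

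We ask how well one can aggregate when nothing is assumed about $\beta$ except $\beta\le B$. Suppose that $u\ge n$ source inputs are available, $n$ of them labeled, and that $m\ge u/B$. Let $\mathfrak r_N(\mathcal F)$ be the worst-case Rademacher complexity of the class of possible regression functions. We show that the minimax regret is
$$
\frac{B\psi}{n}\;+\;\mathfrak r_{u/B}(\mathcal F)^2 , \tag{1}
$$
up to constants and to logarithmic factors in the second term. Here $\psi=l$ when competing with the best linear aggregation, and $\psi=\log(el)$ when competing with the best single model. The first term is the rate for known $\beta$. The second depends on neither the number of models nor the number of labels. For smoothness classes it is polynomially smaller than the error of estimating the regression function.

Our contributions are as follows.

- We give an aggregation algorithm that uses no density ratio. It satisfies an oracle inequality with leading constant one for arbitrary bounded classes of vector-valued aggregations and regression functions (Theorem 1).
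- We show that the algorithm adapts to countably many candidate classes $\mathcal F$, which need not be nested (Theorem 2).
- We prove that the squared Rademacher complexity is unavoidable, up to logarithms, for *each individual* class. This remains true if the target marginal is known and any constant factor is allowed in front of the oracle's error (Theorem 3).
- We deduce the minimax rate (1) (Theorem 4).

## 2 Related Work

Importance weighted validation (Sugiyama et al., 2007; You et al., 2019) and importance weighted aggregation (Gizewski et al., 2022; Dinu et al., 2023; Holzleitner et al., 2026; Zhang et al., 2026) use the ratio or an estimate of it. The general doubly robust bound of Lee and Ma (2025) contains the product of two pilot errors, one of them for the ratio. Yamamoto and Wainwright (2026) avoid ratio estimation. Their guarantee concerns a tilted target risk, and their rates depend on the smoothness of a relative ratio.

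The closest result on parameter choice is due to Wang (2023), with an extension by Weill and Wang (2026). It selects among kernel ridge estimators by undersmoothed pseudo-labels and needs no ratio. It assumes that the regression function belongs to one given reproducing kernel Hilbert space. Within that setting, its effective sample size can exceed our $n/B$. We treat arbitrary classes and prove a lower bound for each of them.

Our weights are a form of balancing weights. Kernel mean matching (Huang et al., 2006; Yu and Szepesvári, 2012) and minimax balancing (Kallus, 2020; Hirshberg and Wager, 2021) estimate a target mean or another single linear functional. From them we take the idea that the true ratio need only certify that good weights exist. Discrepancy minimization (Mansour et al., 2009) balances a class of losses, and localized discrepancies appear in Zhang et al. (2020). Our localization uses the offset method of Liang et al. (2015) and the star estimator of Audibert (2007). The aggregation rates without shift are due to Tsybakov (2003).

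Ben-David and Urner (2012) showed that covariate shift and a bounded ratio alone do not make adaptation possible. Zeng et al. (2024) proved a lower bound for a mean on a finite domain by moment matching, in the manner of Wu and Yang (2016). We use the same technique after locating a suitable finite problem inside an arbitrary class.

## 3 Aggregation by Offset Discrepancy Minimization

**Notation and Setup.** Let $\mathcal X\subset\mathbb R^{d_1}$ be compact, and let $\mathcal Y$ lie in the Euclidean unit ball of $\mathbb R^{d_2}$. We observe independent samples $(x_i,y_i)_{i\le n}$ from a source distribution $p$ and $(x'_j)_{j\le m}$ from the input marginal $q_{\mathcal X}$ of a target distribution $q$. The target risk is $\mathcal R_q(f)=\int|f(x)-y|^2\,dq$. Its minimizer is the regression function $f_q$, and the excess risk is
$$\mathcal E(f)=\mathcal R_q(f)-\mathcal R_q(f_q)=\|f-f_q\|_{L^2(q_{\mathcal X})}^2 .$$
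The models and the classes $\mathcal A,\mathcal F$ below take values in the unit ball. For a ball of radius $y_0$, rescale. The letters $c,C$ denote positive constants, absolute unless stated otherwise. As usual, we assume that suprema are measurable and that minimizers exist and are chosen measurably.

**Problem.** Given a class $\mathcal A$ of admissible aggregations, fixed independently of the samples, we want a small regret
$$\operatorname{Reg}(f)=\mathcal R_q(f)-\inf_{h\in\mathcal A}\mathcal R_q(h).$$
For models $f_1,\dots,f_l$, the two main cases are:

- $\mathcal A_{\rm lin}$, all linear combinations with values in the unit ball, for which we put $\psi=l$;
- $\mathcal A_{\rm ms}=\{f_1,\dots,f_l\}$, for which we put $\psi=\log(el)$.

**Main Assumptions.** We assume *covariate shift*, $p(y|x)=q(y|x)$. The ratio $\beta=dq_{\mathcal X}/dp_{\mathcal X}$ is unknown, and we set it to $\infty$ on the singular part of $q_{\mathcal X}$. The learner is given a class $\mathcal F$, with approximation error
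$$\operatorname{app}(\mathcal F)=\inf_{f\in\mathcal F}\sup_x|f(x)-f_q(x)|^2 .$$
With independent random signs $\varepsilon_i$, its complexity is
$$
\mathfrak r_N(\mathcal F)=\sup_{z_i\in\mathcal X,\ |b_i|\le1}\ \mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\varepsilon_i\langle b_i,f(z_i)\rangle\Big| .
$$
Averaging over leave-one-out sums shows that $\mathfrak r_N$ is non-increasing. Padding with $b_i=0$ shows that $N\mathfrak r_N$ is non-decreasing.

**Approach.** Let $\mathcal U$ be the union of all segments between two members of $\mathcal A$, and let
$$\mathcal G=\{\theta(v-h):\theta\in[0,1],\ v\in\mathcal U,\ h\in\mathcal A\}.$$
Let $(\rho_N)$ be any non-increasing sequence such that, for standard Gaussian vectors $\gamma_i$, all $k\le N$ and all $z_1,\dots,z_k\in\mathcal X$,
$$
N\rho_N\ \ge\ 1+\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^k\big(\langle\gamma_i,g(z_i)\rangle-|g(z_i)|^2\big). \tag{2}
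$$
This is the usual offset complexity for learning $\mathcal A$ from $N$ *labeled target* examples.

On a subspace of dimension $D$, the supremum in (2) is $\chi^2_D/4$. For $\mathcal A_{\rm lin}$, the class $\mathcal G$ lies in one subspace of dimension at most $l$. For $\mathcal A_{\rm ms}$, it lies in $l^3$ planes, so the expectation is at most $(1+3\log l)/2$. In both cases we can take
$$\rho_N=2\psi/N .$$

For $v\in\mathcal U$, $h\in\mathcal A$, a function $f$ and $j\in\{0,\dots,5\}$, define the offset loss difference
$$
\ell_j^{f}=|v-f|^2-|h-f|^2+\tfrac{j}{50}\,|v-h|^2 ,
$$
suppressing its dependence on $v$ and $h$. Write $Q_m\varphi=\frac1m\sum_j\varphi(x'_j)$ and $P_w\varphi=\sum_iw_i\varphi(x_i)$. The *offset discrepancy* of a weight vector $w$ is
$$
\operatorname{disc}_{\mathcal F}(w)=\sup_{v\in\mathcal U,\ h\in\mathcal A,\ f\in\mathcal F}\big(Q_m\ell_2^f-P_w\ell_4^f\big).
$$
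It is non-negative, convex in $w$, and involves no labels. The unequal offsets allow a larger imbalance for pairs $v,h$ that are far apart, since the curvature of the squared loss compensates for it. Finally, let $W_N=\{w\in[0,1/N]^n:\sum_iw_i\le1\}$.

> **Algorithm 1: Offset Discrepancy Aggregation.**
>
> **Input:** Classes $\mathcal A,\mathcal F$, the two samples, and $\delta\in(0,1]$.
>
> **Step 1.** Minimize $\operatorname{disc}_{\mathcal F}(w)+\rho_N+\log(1/\delta)/N$ over $N\in\{1,\dots,m\}$ and $w\in W_N$. Denote the minimum by $V$.
>
> **Step 2.** With the resulting weights, find a minimizer $\hat h\in\mathcal A$ of $L_w(h)=\sum_iw_i|h(x_i)-y_i|^2$.
>
> **Step 3.** Minimize $L_w$ over all segments from $\hat h$ to a member of $\mathcal A$.
>
> **Return:** The minimizer $\tilde f$ of Step 3.

**Relation to Model Selection.** For convex $\mathcal A$, Step 3 can be omitted and the output is a weighted least squares aggregation. For $\mathcal A_{\rm ms}$, the output mixes at most two models. It competes with the best single model at a cost logarithmic in $l$, however inaccurate the other models are.

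## 4 Target Error Bounds for Algorithm 1 and Their Optimality

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\operatorname{Reg}(\tilde f)\le C\big(V+\operatorname{app}(\mathcal F)\big). \tag{3}$$
*Moreover, let $B\ge1$ be such that $N=\min\{m,\lfloor n/(2B)\rfloor\}\ge1$. With probability at least $1-\delta$,*
$$
\operatorname{Reg}(\tilde f)\le C\Big(\rho_N+\mathfrak r_N(\mathcal F)^2+\frac{\log(1/\delta)}N+q_{\mathcal X}(\beta>B)+\operatorname{app}(\mathcal F)\Big). \tag{4}
$$
*If the algorithm is run with $\delta=1$, then (4) holds for $\mathbb E\operatorname{Reg}(\tilde f)$.*

The quantity $V$ in (3) is known before any label is read. In (4), the last two terms vanish if $\beta\le B$ and $f_q\in\mathcal F$. The complexities of $\mathcal A$ and $\mathcal F$ enter additively, and no Gram matrix has to be well conditioned. The approximation error is not multiplied by $B$, a property that Amortila et al. (2024) obtained for a different procedure.

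The class $\mathcal F$ can be chosen from a list at almost no cost.

**Theorem 2.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be any classes, let $\delta\in(0,1)$, and put*
$$\tau_k(N)=\rho_N+\mathfrak r_N(\mathcal F_k)^2+\log(k/\delta)/N .$$
*There is an absolute constant $C_0$ with the following property. Replace Step 1 by taking the largest $N\le m$ for which some $w\in W_N$ satisfies $\operatorname{disc}_{\mathcal F_k}(w)\le C_0\tau_k(N)$ for all $k$, and use that $w$. If $\beta\le B$ and $N_*=\min\{m,\lfloor n/(2B)\rfloor\}\ge1$, then with probability at least $1-\delta$,*
$$\operatorname{Reg}(\tilde f)\le C\inf_k\big(\tau_k(N_*)+\operatorname{app}(\mathcal F_k)\big).$$

For the remaining results of this section we consider classification. Thus $\mathcal Y=\{e_1,\dots,e_{d_2}\}$ with $d_2\ge2$, and $\mathcal F$ is an arbitrary non-empty class of functions into the probability simplex. Algorithms may be randomized and may return any function $\hat f$.

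**Theorem 3.** *For $K\ge1$ there are $c_1,C_1>0$, depending only on $K$ and $d_2$, such that the following holds. Let $B\ge2$ and $N=\lfloor n/B\rfloor\ge1$, and suppose that $\mathfrak r_N(\mathcal F)^2\ge C_1\log^4(en)/N$. Then there are two models $f_+,f_-\in\mathcal F$ and a marginal $q_{\mathcal X}$ with this property. For every algorithm there are $p_{\mathcal X}$ with $\beta\le B$ and $f_q\in\mathcal F$ such that, with probability at least $1/3$,*
$$
\mathcal E(\hat f)\ \ge\ K\min\{\mathcal E(f_+),\mathcal E(f_-)\}+c_1\frac{\mathfrak r_N(\mathcal F)^2}{\log^5(en)} .
$$

Since $q_{\mathcal X}$ is fixed before the algorithm, no amount of unlabeled target data helps. The condition on $\mathfrak r_N$ excludes only cases in which the last term is $O(B/n)$. A term of that order is needed even when the ratio is known.

**Proposition 1.** *Let $l\ge2$, let $\mathcal A$ be $\mathcal A_{\rm lin}$ or $\mathcal A_{\rm ms}$, and fix any $p_{\mathcal X}$ and any atomless $q_{\mathcal X}$. There are $l$ models such that every algorithm, even one that knows both marginals, satisfies*
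$$
\sup_{f_q\in\mathcal A}\mathbb E\operatorname{Reg}(\hat f)\ge c\min\Big\{1,\ \inf_{B\ge1}\Big(\frac{B\psi}{n}+q_{\mathcal X}(\beta>B)\Big)\Big\}.
$$

We now also allow $u-n\ge0$ additional unlabeled source inputs. The setting of Dinu et al. is $u=n$. Define
$$
\mathcal M=\sup_{f_1,\dots,f_l}\ \inf_{\hat f}\ \sup_{\beta\le B,\ f_q\in\mathcal F\cup\mathcal A}\mathbb E\operatorname{Reg}(\hat f).
$$

**Theorem 4.** *Let $\mathcal X$ be uncountable, $l\ge2$ and $B\ge2$, and let $\mathcal A$ be $\mathcal A_{\rm lin}$ or $\mathcal A_{\rm ms}$. Suppose that $u\ge n\ge2B\psi$ and $m\ge N=\lfloor u/B\rfloor$. Then, for every $\mathcal F$,*
$$
c\Big(\frac{B\psi}n+\frac{\mathfrak r_N(\mathcal F)^2}{\log^5(eu)}\Big)\ \le\ \mathcal M\ \le\ C\Big(\frac{B\psi}n+\mathfrak r_N(\mathcal F)^2\Big),
$$
*where $c$ depends only on $d_2$ and $C$ is absolute.*

The proofs are in Sections A to C, and we outline them here. By rejection sampling, the source sample contains a hidden subsample of about $n/B$ points drawn from the target. Uniform weights on this subsample have small offset discrepancy. The algorithm cannot identify the subsample, but any weights with equally small discrepancy serve as well, because they are chosen without looking at the labels.

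The main estimate shows that the imbalance in a direction $g=v-h$ is essentially of order $\|g\|(\sqrt{\rho_N}+\mathfrak r_N(\mathcal F))$, simultaneously for all $g$ and $f$. It holds however strongly $g$ is concentrated on a few points. The offset then turns this bound into $\rho_N+\mathfrak r_N(\mathcal F)^2$.

For the lower bound, large Rademacher complexity yields a large shattered set. This is not yet enough, because the exact values of the shattering functions can reveal the whole sign pattern. We therefore extract a subset on which these values form an almost exact product. On it, we choose source masses that hide which of two models is better on the target.

## 5 Examples

Throughout this section, $\beta\le B$ and $N=\min\{m,\lfloor n/(2B)\rfloor\}$, unless stated otherwise.

**Kernel classes.** Let $\mathcal F$ be the ball of radius $R$ in a vector-valued reproducing kernel Hilbert space with $\|K_x\|\le1/R$ for all $x$. Then $\mathfrak r_N(\mathcal F)\le N^{-1/2}$. For $f_q\in\mathcal F$ and linear aggregation, Theorem 1 gives
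$$
\mathcal R_q(\tilde f)\le\min_{h\in\mathcal A_{\rm lin}}\mathcal R_q(h)+C\Big(l+\log\frac1\delta\Big)\Big(\frac Bn+\frac1m\Big).
$$
Compared with the bound for IWA, $l^3$ is replaced by $l$ and $\beta$ is not used. If $m\ge n$, then (4), applied to $\mathcal F\cup\mathcal A$, matches Proposition 1 for *every* pair of marginals with atomless target, whether or not the ratio is bounded.

IWA needs $\beta$ but not the kernel. Algorithm 1 needs the kernel ball, or by Theorem 2 a countable list containing it. Some such information is necessary. For the class of all continuous class-probability functions on an infinite $\mathcal X$ we have $\mathfrak r_N\ge c$, so Theorem 3 excludes every polynomial rate.

Step 1 is tractable for kernel balls when the coefficients of $\mathcal A$ range over a Euclidean ball centered at zero. In that case $Q_m\ell_2^f-P_w\ell_4^f$ is a quadratic form in the normalized parameters of $(v,h,f)$. By the representer theorem its matrix $M(w)$ is finite, and it is affine in $w$. A product of three unit balls lies between the balls of radius $1$ and $\sqrt3$, so
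$$\lambda_{\max}(M(w))_+\le\operatorname{disc}_{\mathcal F}(w)\le3\lambda_{\max}(M(w))_+ .$$
Semidefinite programming therefore solves Step 1 within a factor of three, which affects only the constants.

**Neural networks.** Consider scalar ReLU networks of depth $D$ on the unit ball, whose layers have Frobenius norms with product at most $R$. They satisfy $\mathfrak r_N\le CR\sqrt{D/N}$ (Golowich et al., 2018), also after clipping. The unknown ratio then costs at most $CR^2D/N$, for any width and input dimension.

**Hölder classes.** Let $\mathcal X=[0,1]^{d}$ and $d_2=2$, and let the class probability have Hölder norm of order $s$ at most one. Here constants depend on $s$ and $d$. The standard entropy bound gives $\mathfrak r_N^2\le C/N$ for $s>d/2$, and $\mathfrak r_N^2\le CN^{-2s/d}$ for $s<d/2$.

Disjoint bumps satisfy the hypothesis of Lemma 6 below with $r=\lfloor n/B\rfloor$ and $t=cr^{-s/d}$. Hence, for $s<d/2$, $B\ge2$ and $m\ge n/B$, the price of the unknown ratio lies between
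$$\frac{c\,N^{-2s/d}}{\log(2N)}\qquad\text{and}\qquad C\,N^{-2s/d}.$$
The rate $1/n$ is thus attainable without the ratio for $s>d/2$ and unattainable for $s<d/2$. The same threshold is familiar from the estimation of a single mean (Robins et al., 2009).

For every $s$, the price is polynomially smaller than the rate $N^{-2s/(2s+d)}$ of estimating $f_q$. Choosing among polynomially many hyper-parameter settings therefore adds only a lower-order term to that rate, however irregular the ratio is.

## 6 Conclusion and Future Work

Aggregation under covariate shift does not require an estimate of the density ratio. Not knowing the ratio adds the squared Rademacher complexity of the regression class to the regret, and unlabeled data suffice to reduce this term.

The two sides of Theorem 4 differ by a factor $\log^5(eu)$, and we do not determine the exact logarithms. For $m\ll n/B$, Theorem 1 applies but we do not claim that it is optimal. Computing the discrepancy can be hard for general classes. We have not evaluated the algorithm empirically.

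## A Notation and Proof of the Upper Bounds

**Summary of Notation.** We write $Z\preceq_N a$ if $\mathbb Ee^{cNZ}\le e^{CNa}$ for absolute constants $c,C$. This implies $\mathbb EZ\le Ca$, and $Z\le C(a+t/N)$ with probability at least $1-e^{-t}$. By Hölder's inequality, a fixed number of such relations can be added. By Jensen's inequality, $Z\preceq_m a$ implies $Z\preceq_Na$ for $N\le m$. Note that $|\ell_j^f|\le5$.

We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) in the following form. Every bounded subset $A$ of a Euclidean space has subsets $A_k$ with $|A_k|\le2^{2^k}$ and
$$\sup_{a\in A}\sum_{k\ge0}2^{k/2}\operatorname{dist}(a,A_k)\le C\,\mathbb E\sup_{a\in A}\langle\gamma,a\rangle ,$$
where $\gamma$ is a standard Gaussian vector.

The first lemma separates the two complexities. It is an inequality of Chevet type. As in Mendelson (2016), its proof starts the chain at a high level.

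**Lemma 1.** *Let $A$ be a bounded subset of a Euclidean space with $\theta A\subset A$ for $\theta\in[0,1]$, and let $\Psi\ge1+\mathbb E\sup_{a\in A}(\langle\gamma,a\rangle-|a|^2)$. Let $a\mapsto X_a$ be a random seminorm, and let $T\ge0$ satisfy*
$$\mathbb P\big(X_a>(T+t)|a|\big)\le2e^{-t^2/2}\quad\text{for all vectors }a\text{ and all }t\ge0 .$$
*Then, for $\alpha\in(0,1]$ and $t\ge0$, with probability at least $1-e^{-t}$,*
$$\sup_{a\in A}\big(X_a-\alpha|a|^2\big)\le C(\Psi+T^2+t)/\alpha .$$

*Proof.* Put $s^2=\Psi+T^2+t$ and $A(s)=\{a\in A:|a|\le s\}$. By the choice of $\Psi$, the Gaussian width $\mathbb E\sup\langle\gamma,a\rangle$ of $A(\sqrt\Psi)$ is at most $2\Psi$. Since $(\sqrt\Psi/s)A(s)\subset A(\sqrt\Psi)$, the width of $A(s)$ is at most $2s^2$.

Apply the majorizing measure theorem to $A(s)$, and let $\pi_ka$ be a nearest point to $a$ in $A_k$. Let $k_0\ge0$ be minimal with $2^{k_0}\ge s^2$. At level $k\ge k_0$, consider the vectors $\pi_{k+1}a-\pi_ka$, together with the vectors $\pi_{k_0}a$ if $k=k_0$. There are at most $2^{4\cdot2^k}$ of them. Since $T\le2^{k/2}$, each such vector $b$ satisfies $X_b\le5\cdot2^{k/2}|b|$, except with probability $2e^{-8\cdot2^k}$. The total failure probability is at most
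$$\sum_{k\ge k_0}2e^{-5\cdot2^k}\le e^{-s^2}\le e^{-t}.$$

Outside the failure event, every $a\in A(s)$ satisfies
$$X_a\le5\cdot2^{k_0/2}s+5\sum_{k\ge k_0}2^{k/2}|\pi_{k+1}a-\pi_ka|\le Cs^2 .$$
If $a\in A$ has $|a|>s$, apply this to $sa/|a|$. It gives $X_a\le Cs|a|\le\alpha|a|^2+C^2s^2/(4\alpha)$. ∎

The next lemma uses a classical splitting argument, which reduces type 2 inequalities to vectors of equal norm (see James, 1978).

**Lemma 2.** *For every bounded class $\Phi$, all $z_1,\dots,z_N\in\mathcal X$ and all $a=(a_1,\dots,a_N)\in(\mathbb R^{d_2})^N$,*
$$\mathbb E\sup_{\varphi\in\Phi}\Big|\sum_i\varepsilon_i\langle a_i,\varphi(z_i)\rangle\Big|\le3\sqrt N\,\mathfrak r_N(\Phi)\,|a| .$$

*Proof.* Assume $|a|=1$ and discard the indices with $a_i=0$. Put $k_i=\lceil N|a_i|^2\rceil$, so that $\sum k_i\le2N$. Let the $S_i$ be independent sums of $k_i$ random signs. Khintchine's inequality gives
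$$\mathbb E|S_i|\ge\sqrt{k_i/2}\ge\sqrt{N/2}\,|a_i| .$$
Hence $b_i=\sqrt{N/2}\,a_i/\mathbb E|S_i|$ has norm at most one. Since $S_i$ has the law of $\varepsilon_i|S_i|$, Jensen's inequality gives
$$
\sqrt{N/2}\ \mathbb E\sup_\varphi\Big|\sum_i\varepsilon_i\langle a_i,\varphi(z_i)\rangle\Big|\le\mathbb E\sup_\varphi\Big|\sum_iS_i\langle b_i,\varphi(z_i)\rangle\Big|\le2N\mathfrak r_N(\Phi).
$$
The last step splits the at most $2N$ signs into two groups of at most $N$. ∎

For probability measures $Q,Q'$, define
$$
\Delta(Q,Q';\mathcal F)=\sup_{v,h,\ f\in\mathcal F,\ j\le4}\max\big\{Q\ell_j^f-Q'\ell_{j+1}^f,\ Q'\ell_j^f-Q\ell_{j+1}^f\big\}.
$$

**Lemma 3.** *We have $\mathfrak r_N(\mathcal A)\le C\sqrt{\rho_N}$. If $Q_N$ is the empirical measure of $N$ independent draws $Z_i$ from $Q$, then*
$$\Delta(Q,Q_N;\mathcal F)\preceq_N\rho_N+\mathfrak r_N(\mathcal F)^2 .$$

*Proof.* We first show that $\mathfrak r_N(\mathcal G)\le C\sqrt{\rho_N}$. This is trivial if $\rho_N>1$. Otherwise apply Lemma 1 to $A=\{(g(z_i))_i:g\in\mathcal G\}$ and $X_a=|\sum\varepsilon_i\langle b_i,a_i\rangle|$, with $\Psi=N\rho_N$, $T=0$ and $\alpha=\sqrt{\rho_N}$. Since $|a|^2\le4N$ on $A$, we obtain $\mathbb E\sup_AX_a\le CN\sqrt{\rho_N}$.

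A single function has complexity at most $N^{-1/2}\le\sqrt{\rho_N}$, and $\mathcal A\subset h_0+\mathcal G$ for any $h_0\in\mathcal A$. This proves the first claim.

For the second claim, put $g=v-h$ and $\varphi=2h-2f+(1+\frac{2j+1}{100})g$. The maximum in the definition of $\Delta$ equals
$$\big|(Q_N-Q)\langle g,\varphi\rangle\big|-\tfrac1{100}(Q_N+Q)|g|^2 .$$
The class $\Phi$ of these functions $\varphi$ is bounded by $5$, and $\mathfrak r_N(\Phi)\le2\mathfrak r_N(\mathcal F)+C\sqrt{\rho_N}$. We enlarge the supremum by letting $g\in\mathcal G$ and $\varphi\in\Phi$ vary separately.

The supremum is convex in $Q$. In an exponential moment, Jensen's inequality therefore lets us replace $Q$ by an independent copy of $Q_N$. Swapping the two samples coordinatewise introduces random signs in the first term and leaves the second unchanged. The triangle and Cauchy–Schwarz inequalities then give $\mathbb Ee^{cN\Delta}\le\mathbb Ee^{2cS}$, where
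$$
S=\sup_{g\in\mathcal G}\Big(\sup_{\varphi\in\Phi}\Big|\sum_i\varepsilon_i\langle g(Z_i),\varphi(Z_i)\rangle\Big|-\tfrac1{100}\sum_i|g(Z_i)|^2\Big).
$$

Condition on the $Z_i$ and let $X_a=\frac15\sup_\varphi|\sum\varepsilon_i\langle a_i,\varphi(Z_i)\rangle|$. Changing $\varepsilon_i$ changes $X_a$ by at most $2|a_i|$. By the bounded differences inequality and Lemma 2, the hypothesis of Lemma 1 holds with $T=\sqrt N\mathfrak r_N(\Phi)$. Apply Lemma 1 with $\Psi=N\rho_N$ and $\alpha=1/500$, and integrate the tail. ∎

Next let $\xi_i=y_i-f_q(x_i)$, and define
$$\Xi(w)=\sup_{g\in\mathcal G}\sum_iw_i\big(2\langle g(x_i),\xi_i\rangle-\tfrac1{90}|g(x_i)|^2\big).$$

**Lemma 4.** *Conditionally on all inputs, $\Xi(w)\preceq_N\rho_N$ for every $w\in W_N$.*

*Proof.* The map $w\mapsto\mathbb Ee^{cN\Xi(w)}$ is convex, so it suffices to consider the vertices of $W_N$. These are the vectors $\mathbf 1_S/N$ with $|S|\le N$. By covariate shift, the $\xi_i$ are conditionally independent and centered. Each $\langle a_i,\xi_i\rangle$ ranges over an interval of length at most $2|a_i|$. By Hoeffding's inequality, Lemma 1 applies to $X_a=|\sum_{i\in S}\langle a_i,\xi_i\rangle|$ with $T=0$, $\Psi=N\rho_N$ and $\alpha=1/180$. ∎

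From now on $Q=q_{\mathcal X}$.

**Lemma 5.** *For any weights $w\ge0$ with $\sum w_i\le1$ and any class $\mathcal F$, the output of Steps 2 and 3 satisfies*
$$\operatorname{Reg}(\tilde f)\le\Delta(Q,Q_m;\{f_q\})+\operatorname{disc}_{\mathcal F}(w)+\Xi(w)+100\operatorname{app}(\mathcal F).$$

*Proof.* Fix $h\in\mathcal A$. Take $v=\tilde f$, and put $g=v-h$, $\Gamma=L_w(h)-L_w(v)$ and $\|\cdot\|_w^2=P_w|\cdot|^2$.

The midpoint of $\hat h$ and $h$ is feasible in Step 3, and its loss is at most $L_w(h)-\frac14\|\hat h-h\|_w^2$. So $\|\hat h-h\|_w^2\le4\Gamma$. Since $v$ minimizes $L_w$ on a segment containing $\hat h$, we also have $\|\hat h-v\|_w^2\le L_w(\hat h)-L_w(v)\le\Gamma$. Hence $\|g\|_w^2\le9\Gamma$, and
$$
P_w\ell_5^{f_q}=-\Gamma+2\sum_iw_i\langle g(x_i),\xi_i\rangle+\tfrac1{10}\|g\|_w^2\le\Xi(w). \tag{5}
$$

Let $f\in\mathcal F$ and $\eta=\sup_x|f-f_q|^2$. Pointwise,
$$|\ell_j^f-\ell_j^{f_q}|=2|\langle g,f-f_q\rangle|\le|g|^2/50+50\eta .$$
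Writing $\Delta=\Delta(Q,Q_m;\{f_q\})$, we obtain
$$
\begin{aligned}
\mathcal R_q(v)-\mathcal R_q(h)=Q\ell_0^{f_q}&\le Q_m\ell_1^{f_q}+\Delta\\
&\le Q_m\ell_2^f+50\eta+\Delta\\
&\le P_w\ell_4^f+\operatorname{disc}_{\mathcal F}(w)+50\eta+\Delta\\
&\le P_w\ell_5^{f_q}+\operatorname{disc}_{\mathcal F}(w)+100\eta+\Delta .
\end{aligned}
$$
Now use (5), and take the infimum over $f$ and the supremum over $h$. ∎

**Proof of Theorem 1.** The minimizer $(\hat N,\hat w)$ of Step 1 depends on the inputs only, so Lemma 4 applies to it. Lemma 3 gives $\Delta(Q,Q_m;\{f_q\})\preceq_m\rho_m$. Since $\hat N\le m$ and $\rho_{\hat N}\ge1/\hat N$, Lemma 5 yields (3). For $\delta=1$ it yields $\mathbb E\operatorname{Reg}(\tilde f)\le C(\mathbb EV+\operatorname{app}(\mathcal F))$. It remains to bound $V$.

Let $\mu$ be the restriction of $Q$ to $\{\beta\le B\}$. Then $p_{\mathcal X}-\mu/B$ is a non-negative measure, and we may generate the source inputs as follows. Mark each index $i$ independently with probability $1/B$, and draw an independent point $z_i\sim Q$ for each marked index. If $i$ is marked and $\beta(z_i)\le B$, call $i$ *accepted* and set $x_i=z_i$. Otherwise draw $x_i$ from the normalization of $p_{\mathcal X}-\mu/B$. Each $x_i$ has law $p_{\mathcal X}$.

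Let $Z_1,\dots,Z_N$ be the first $N$ marked points, completed by fresh draws from $Q$ if there are too few. They are independent with law $Q$. Denote their empirical measure by $Q_N^*$. Let $w^*\in W_N$ give weight $1/N$ to the accepted indices among them.

The number $J$ of points $Z_i$ not represented by $w^*$ is at most
$$\#\{i:\beta(Z_i)>B\}+N\cdot\mathbf 1\{\text{fewer than }N\text{ marks}\}.$$
The first term is binomial. By Chernoff's bound, the event in the second term has probability at most $e^{-n/(8B)}\le e^{-N/4}$. Hence $J/N\preceq_NQ(\beta>B)+1/N$. Moreover,
$$
Q_m\ell_2^f-P_{w^*}\ell_4^f\le(Q_m\ell_2^f-Q\ell_3^f)+(Q\ell_3^f-Q_N^*\ell_4^f)+5J/N .
$$
Two applications of Lemma 3, together with $N\le m$, give
$$
\operatorname{disc}_{\mathcal F}(w^*)\preceq_N\rho_N+\mathfrak r_N(\mathcal F)^2+Q(\beta>B). \tag{6}
$$
The pair $(N,w^*)$ is feasible in Step 1, so (6) bounds $V$. A union bound gives (4), and taking expectations gives the last claim. ∎

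**Proof of Theorem 2.** If $C_0\ge5$, then $N=1$ and $w=0$ are feasible, so the rule is well defined. The weights $w^*$ constructed above for $N=N_*$ do not depend on $\mathcal F$. Apply (6) to $\mathcal F_k$ with failure probability $\delta/(4k^2)$. For a large enough absolute $C_0$, the pair $(N_*,w^*)$ is then feasible with probability at least $1-\delta/2$.

On this event $\hat N\ge N_*$, so $\operatorname{disc}_{\mathcal F_k}(\hat w)\le C_0\tau_k(N_*)$ for every $k$. Lemma 5 holds for all $k$ at once. Its other two random terms do not depend on $k$, and Lemmas 3 and 4 bound them with failure probability $\delta/4$ each. ∎

## B Proof of the Lower Bounds

We first prove a bound for classes that contain an almost exact cube. Put $\kappa=2^{14}K$.

**Lemma 6.** *Let $B\ge2$, $1\le r\le N=\lfloor n/B\rfloor$ and $t>0$. Let $z_0,\dots,z_r$ be distinct points, and let $f_\sigma\in\mathcal F$ for $\sigma\in\{\pm1\}^r$. Write $f_\pm$ for the functions indexed by the two constant sign vectors. Suppose that*

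- $|f_+(z_i)-f_-(z_i)|\ge t$ *for* $1\le i\le r$;
- $\|f_\sigma(z_i)-f_{\sigma'}(z_i)\|_1\le t/(\kappa n)$ *whenever $i=0$ or $\sigma_i=\sigma'_i$.*

*Then the conclusion of Theorem 3 holds with its last term replaced by $c\,t^2r/(KN\log(2r))$.*

*Proof.* **A prior with vanishing moments.** Let $L=\lceil\log_2(8r)\rceil\le3r$, and put
$$\lambda_0=\frac1{25\kappa L},\qquad\lambda_j=\lambda_0\Big(1+\kappa L^2\sin^2\frac{j\pi}{2L}\Big),\quad 0\le j\le L .$$
Then $\lambda_0(1+\kappa j^2)\le\lambda_j\le\Lambda:=2L/25$. Let $J$ take the value $j$ with probability proportional to $\omega_j/\lambda_j$, where $\omega_0=\omega_L=\frac12$ and all other $\omega_j$ equal $1$. The normalizing sum is at least $1/(2\lambda_0)$, so
$$\mathbb P(J\ne0)\le4/\kappa,\qquad\mathbb E\lambda_J\le2L\lambda_0 .$$

For every polynomial $H$ of degree less than $L$,
$$\sum_{j=0}^L\omega_j(-1)^jH\big(\cos\tfrac{j\pi}L\big)=\tfrac12\sum_{j=0}^{2L-1}(-1)^jH\big(\cos\tfrac{j\pi}L\big)=0,$$
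because the last summand contains only frequencies strictly between $0$ and $2L$. As $\lambda_j$ is affine in $\cos(j\pi/L)$, it follows that
$$\mathbb E\big[(-1)^J\lambda_J^k\big]=0,\qquad1\le k\le L. \tag{7}$$

**The distributions.** Draw independent copies $J_1,\dots,J_r$ of $J$ and an independent uniform sign $s$. Put $\sigma_i=(-1)^{J_i}$ and $f_q=f_{s\sigma}$. For $1\le i\le r$, let
$$q_{\mathcal X}(z_i)=B\lambda_0/n,\qquad p_{\mathcal X}(z_i)=\lambda_{J_i}/n ,$$
and place the remaining mass of each measure at $z_0$. The target marginal is deterministic, and it is a probability measure because $rB\le n$. Define
$$\zeta=\sum_{i\ge1}p_{\mathcal X}(z_i),\qquad D^2=\sum_{i\ge1}q_{\mathcal X}(z_i)|f_+(z_i)-f_-(z_i)|^2\ge\frac{t^2rB\lambda_0}{n}.$$
Since $r\le n/2$, we have $\mathbb E\zeta\le1/(25\kappa)$.

Call the draw *good* if $\zeta\le\frac12$ and the indices with $\sigma_i=-1$ contribute at most $D^2/(256K)$ to $D^2$. By Markov's inequality, a draw fails to be good with probability at most $\frac2{25\kappa}+\frac1{16}$.

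For a good draw, $p_{\mathcal X}$ is a probability measure with $p_{\mathcal X}(z_0)\ge\frac12$, and so $\beta\le B$. Also $D^2\ge2t^2/(75\kappa n)$, which implies $t/(\kappa n)\le D/(16\sqrt K)$. Therefore
$$\|f_q-f_s\|_{L^2(q_{\mathcal X})}\le\frac{D}{16\sqrt K}+\frac t{\kappa n}\le\frac{D}{8\sqrt K}.$$

Given an algorithm, let $\hat s$ be the index of whichever of $f_\pm$ is nearer to $\hat f$ in $L^2(q_{\mathcal X})$. If $\hat s\ne s$, then $\hat f$ is at distance at least $D/2$ from $f_s$. For a good draw it is then at distance at least $3D/8$ from $f_q$, and
$$\mathcal E(\hat f)-K\mathcal E(f_s)\ge\frac{D^2}8\ge\frac{c\,t^2r}{KN\log(2r)}. \tag{8}$$

**The sign cannot be tested.** The target sample carries no information about $s$. We compare the source sample with an ideal experiment that differs in two ways.

First, the labels have law $f_{s\sigma_i}(z_i)$ at $z_i$ for $i\ge1$, and law $f_+(z_0)$ at $z_0$. Since $t\le2$, this changes the law of the sample by at most $1/\kappa$ in total variation.

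Second, the number of observations outside $z_0$ is $\mathrm{Poisson}(n\zeta)$ instead of $\mathrm{Bin}(n,\zeta)$. If it exceeds $n$, the test answers arbitrarily. These two laws are at total variation distance at most $\zeta$ (Barbour and Hall, 1984).

The ideal experiment is defined for all draws. It consists of $r$ blocks, block $i$ containing $\mathrm{Poisson}(\lambda_{J_i})$ labels at $z_i$, followed by a randomization that does not depend on the draw. Given $s$, the blocks are independent.

Let $\nu_k^\pm$ be the law of $k$ independent labels from $f_\pm(z_i)$. The laws of block $i$ under $s=1$ and $s=-1$ differ by
$$\sum_{k\ge1}\frac{\mathbb E\big[(-1)^Je^{-\lambda_J}\lambda_J^k\big]}{k!}\,(\nu_k^+-\nu_k^-).$$
Expand the exponential and use (7). The total variation distance between the two laws is then at most
$$\sum_{k>L}\frac{(2\Lambda)^k}{k!}\le\sum_{k>L}\Big(\frac{2e\Lambda}k\Big)^k\le2^{-L}\le\frac1{8r}.$$
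Summing over the blocks, every test errs with probability at least $7/16$ in the ideal experiment. In the real experiment, the probability of a good draw together with $\hat s\ne s$ is therefore at least
$$\frac7{16}-\frac1{16}-\frac3{25\kappa}-\frac1\kappa>\frac13 .$$
Hence some good draw has conditional error probability at least $1/3$, and (8) completes the proof. ∎

The next lemma extracts a cube from a shattered set. It combines the one-inclusion argument of Haussler et al. (1994) with a counting argument in the style of Alon et al. (1997).

Consider an alphabet of $S\ge2$ letters, each carrying a sign. A *cube* of a set of words is a set $I$ of coordinates, with a positive letter $a_i^+$ and a negative letter $a_i^-$ for each $i\in I$, such that every element of $\prod_{i\in I}\{a_i^+,a_i^-\}$ is the restriction of some word in the set. Its dimension is $|I|$.

**Lemma 7.** *Let $M\ge4\log_2S$. For each $\sigma\in\{\pm1\}^M$, let $a(\sigma)$ be a word of length $M$ with sign pattern $\sigma$. Then these words have a cube of dimension at least $cM/\log^2(MS)$.*

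*Proof.* Let $k=\lfloor M/(4\log_2S)\rfloor$, let $\sigma$ be uniform, and write $a=a(\sigma)$. We measure entropy in bits. Let $I'$ be a set of $k-1$ coordinates. Since the $\sigma_i$ are independent, their mutual informations with $a_{I'}$ sum to at most $H(a_{I'})\le M/4$. There are at least $3M/4$ indices outside $I'$, so the average of $H(\sigma_i\mid a_{I'})$ over them is at least $2/3$. Averaging over $I'$, we find a set $I$ of size $k$ with
$$\frac1k\sum_{i\in I}H\big(\sigma_i\mid a_{I\setminus i}\big)\ge\frac23 .$$
The binary entropy of $1/6$ is less than $2/3$. By Fano's inequality and concavity, any rules that guess $\sigma_i$ from $a_{I\setminus i}$, for $i\in I$, make at least $k/6$ errors in expectation.

Restrict all words to $I$. Within a set of words, say that a word has a *flip* at $i$ if the set contains a word that differs from it only at $i$ and has the opposite sign there. We claim that some non-empty subset has flips at $k/6$ or more coordinates for each of its words.

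Suppose not. Then we can delete the words one at a time, so that each has fewer than $k/6$ flips within the remaining set when it is deleted. Guess $\sigma_i$ by the sign at $i$ of the last deleted word among those that agree with $a_{I\setminus i}$. An error at $i$ implies that the true word had a flip at $i$ when it was deleted. So every word causes fewer than $k/6$ errors, a contradiction.

Next, a non-empty set in which every word has at least $d$ flips has at least $2^d$ cubes, counting the empty one. This is clear for $d=0$. For $d\ge1$, take a flip at $i$ between letters $a^+$ and $a^-$. The two subsets with these letters at $i$ are non-empty, and in each of them every word has at least $d-1$ flips. Their families of cubes $\mathcal C^\pm$ do not use coordinate $i$. Every cube in both families extends by $(i,a^+,a^-)$ to a further cube. By induction, the number of cubes is at least
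$$|\mathcal C^+\cup\mathcal C^-|+|\mathcal C^+\cap\mathcal C^-|=|\mathcal C^+|+|\mathcal C^-|\ge2^d .$$

There are at most $(MS^2)^r$ cubes of dimension at most $r$. Hence some cube has dimension at least $k/(6\log_2(MS^2))$. ∎

**Proof of Theorem 3.** In this proof, constants may depend on $K$ and $d_2$.

Recall that a real-valued class *$t$-shatters* a finite set if, for some level function $\vartheta$, every sign pattern is realized by a member that is at least $\vartheta+t$ at the positive points and at most $\vartheta$ at the negative points. Let $\operatorname{fat}(t)$ be the largest size of such a set. Let $\operatorname{ent}(t)$ be the logarithm of the largest $t$-packing of the class in $L^2(\mu)$, over all finitely supported probability measures $\mu$. Rudelson and Vershynin (2006, Theorem 1.2) prove that
$$\int_0^\infty\sqrt{\operatorname{ent}(t)}\,dt\le C\int_0^\infty\sqrt{\operatorname{fat}(t)}\,dt .$$

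The complexity $\mathfrak r_N(\mathcal F)$ is at most the sum of the complexities of the $d_2$ coordinate classes. Choose a coordinate, $N$ points and multipliers whose Rademacher average is at least $\mathfrak r_N(\mathcal F)/(2d_2)$. Restrict that coordinate class to those points, and put $G=\sup_tt^2\operatorname{fat}(t)$. Then $\operatorname{fat}(t)\le\min\{N,G/t^2\}$, and $\operatorname{fat}(t)=0$ for $t>\sqrt G$. Dudley's inequality and the theorem above give
$$
\frac{\sqrt N\,\mathfrak r_N(\mathcal F)}{2d_2}\le1+C\int_0^{\sqrt G}\min\Big\{\sqrt N,\frac{\sqrt G}t\Big\}\,dt\le1+C\sqrt G\log(en).
$$
If $C_1$ is large, we therefore find $t\le1$ and a $t$-shattered set of size $M\le N$ with
$$
t^2M\ge c\,\frac{N\mathfrak r_N(\mathcal F)^2}{\log^2(en)}\ge cC_1\log^2(en)\ge1 . \tag{9}
$$
In particular, $t\ge n^{-1/2}$.

Partition the simplex into at most $(d_2\kappa n^2+1)^{d_2}$ cells of $\ell_1$-diameter at most $1/(\kappa n^2)\le t/(\kappa n)$. For each sign pattern choose a shattering function in $\mathcal F$. Assign to it the word whose $i$th letter consists of the $i$th sign and the cell containing the function's value at the $i$th point. The alphabet size $S$ satisfies $\log(MS)\le C\log(en)$.

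By (9), for large $C_1$, Lemma 7 applies and gives a cube of dimension $r+1\ge cM/\log^2(en)\ge2$. Call one of its points $z_0$ and fix the positive letter there. The remaining $r$ points, with the functions realizing the cube, satisfy both hypotheses of Lemma 6. By (9), the resulting lower bound is at least
$$\frac{c\,t^2M}{N\log^3(en)}\ge c_1\frac{\mathfrak r_N(\mathcal F)^2}{\log^5(en)} .\qquad∎$$

**Proof of Proposition 1.** Put $D=\min\{n,l-1\}$ for $\mathcal A_{\rm lin}$, and $D=\min\{n,\lfloor\log_2l\rfloor\}$ for $\mathcal A_{\rm ms}$. Then $D\ge\min\{n,\psi/3\}$. Let
$$B_*=\inf\{b>0:q_{\mathcal X}(\beta>b)\le bD/n\}.$$
Since $q_{\mathcal X}(\beta\le b)\le b$ and $D\le n$, we have $B_*\ge\frac12$. Taking $B=2B_*$ shows that the minimum in the proposition is at most $CB_*D/n$.

Put $b=B_*/2$ and $\tau=q_{\mathcal X}(\beta>b)$, so that $\tau>bD/n$. Split $\{\beta>b\}$ into sets $E_1,\dots,E_D$ of target mass $\tau/D$. Each has source mass at most $\tau/(bD)$. With $a^2=bD/(4n\tau)\le\frac14$, define
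$$f_\sigma=\frac{e_1+e_2}2+\frac a2\sum_{j=1}^D\sigma_j\mathbf 1_{E_j}\,(e_1-e_2),\qquad\sigma\in\{\pm1\}^D .$$
For $\mathcal A_{\rm ms}$, take all these functions as models. For $\mathcal A_{\rm lin}$, take $D+1$ affinely independent ones. Repeat models if fewer than $l$ result. In both cases every $f_\sigma$ lies in $\mathcal A$, so the regret equals the excess risk.

If two sign vectors differ in one place, the Kullback–Leibler divergence between the corresponding samples is at most $3a^2n\tau/(bD)=\frac34$. Assouad's lemma gives
$$\max_\sigma\mathbb E\,\mathcal E(\hat f)\ge c\,\tau a^2\ge c'B_*D/n .\qquad∎$$

## C Proof of the Minimax Rate

**Proof of Theorem 4.** *Lower bound.* Take an atomless $q_{\mathcal X}$ and let $p_{\mathcal X}=q_{\mathcal X}/B+(1-1/B)\delta_z$ for some point $z$. Proposition 1 gives $\mathcal M\ge cB\psi/n$.

For the second term, reveal the labels of all $u$ source inputs, and apply Theorem 3 with $u$ in place of $n$ and $K=3$. If its condition fails, the second term is $O(1/N)$ and is dominated by the first. Otherwise take $f_+$ and $f_-$, with repetitions, as the models. Since $\mathcal E\ge0$,
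$$\mathbb E\,\mathcal E(\hat f)\ge\min\{\mathcal E(f_+),\mathcal E(f_-)\}+\frac{c_1}3\,\frac{\mathfrak r_N(\mathcal F)^2}{\log^5(eu)} .$$
As $f_\pm\in\mathcal A$, this bounds the expected regret from below. The maximum of the two lower bounds is at least half their sum.

*Upper bound.* Put $\mathcal F'=\mathcal F\cup\mathcal A$ and $N_0=\lfloor u/(2B)\rfloor$, so that $N_0\ge u/(4B)$ and $N\le3N_0$. By Lemma 3,
$$\mathfrak r_{N_0}(\mathcal F')^2\le C\big(\mathfrak r_N(\mathcal F)^2+B\psi/n\big).$$
For $u=n$, the claim now follows from Theorem 1.

For general $u$, permute the source inputs at random. The set $I$ of labeled indices is then a uniform $n$-subset, independent of the inputs. Without using $I$, choose a set $S$ of $N_0$ indices whose uniform weights $w$ minimize $\operatorname{disc}_{\mathcal F'}$. The weights $w^*$ in (6), built from all $u$ inputs, have this form except with probability $e^{-N_0/4}$. Since the discrepancy never exceeds $10$,
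$$\mathbb E\operatorname{disc}_{\mathcal F'}(w)\le C\big(\rho_{N_0}+\mathfrak r_{N_0}(\mathcal F')^2\big).$$

Let $\nu=|S\cap I|$. If $\nu=0$, return $f_1$. Otherwise run Steps 2 and 3 with the uniform weights $w'$ on $S\cap I$. Use the chain of inequalities in Lemma 5 with $f=f_q$, replacing its last step by
$$P_w\ell_4^{f_q}\le P_{w'}\ell_5^{f_q}+\Delta(P_w,P_{w'};\{f_q\}).$$
Together with (5) for $w'$, this gives
$$
\operatorname{Reg}(\tilde f)\le\Delta(Q,Q_m;\{f_q\})+\operatorname{disc}_{\mathcal F'}(w)+\Delta(P_w,P_{w'};\{f_q\})+\Xi(w').
$$

The first term has expectation at most $C\rho_m$. Given the inputs and $\nu$, the set $S\cap I$ is a sample without replacement from $S$. The expectation of a convex function of the empirical measure of such a sample is at most its expectation under sampling with replacement (van der Vaart and Wellner, 1996, Proposition A.1.9). Since $\Delta$ is convex in $P_{w'}$, Lemmas 3 and 4 bound the conditional expectation of the last two terms by $C\psi/\nu$.

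Finally, $\nu$ is hypergeometric, with mean at least $n/(4B)$ and variance at most its mean. By Chebyshev's inequality, $\nu\ge n/(8B)$ except with probability $16B/n$. The regret never exceeds $4$, so the upper bound follows. ∎
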